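# Three Bregman resolvents approximate every continuous mapping on compact sets in spaces not isomorphic to a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be an infinite-dimensional reflexive Banach space, and let $f:E\to\mathbb R$ be a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Shahzad, Zegeye and Alotaibi solve $N$ monotone variational inequalities by iterating a product of $N$ Bregman resolvents. We ask for the least $N$ for which such products, with no common solution assumed, approximate every continuous mapping uniformly on compact sets. We prove that this number is $2$, $3$ or $\infty$, and we characterize the functions $f$ for which it is finite. If $E$ is not isomorphic to a Hilbert space, three resolvents of gradients of convex functions suffice for every such $f$. For the powers of the norm of an infinite-dimensional $L^p$ space, $1<p<\infty$, $p\ne2$, two suffice. In both cases the iteration can be made to follow any prescribed finite cycle to any prescribed accuracy.

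**MSC:** 47H05; 47J25; 46C15; 41A65

**Keywords:** Bregman distance; products of resolvents; monotone mappings; uniform approximation; characterization of Hilbert spaces

## 1 Introduction

In what follows, $E$ is an infinite-dimensional real reflexive Banach space with dual $E^*$, and $f:E\to\mathbb R$ is a convex function satisfying the hypothesis of [1]:

**(H)** $f$ is a Legendre function, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and on bounded sets $f$ is bounded, uniformly Fréchet differentiable and totally convex.

The standard example is $\|x\|^\sigma/\sigma$, $1<\sigma<\infty$, on a uniformly convex and uniformly smooth space. The *Bregman distance* [2] is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle ,$$
and the *Bregman projection* $P^f_Cx$ is the minimizer of $D_f(\cdot,x)$ over a nonempty closed convex set $C$.

Let $A_1,\dots,A_N:C\to E^*$ be continuous and monotone, and let $r>0$. The *resolvent* $T_{i,r}$ sends $x\in E$ to the unique $z\in C$ with
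$$\langle A_iz,y-z\rangle+\frac1r\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\quad\text{for all }y\in C\tag{1.1}$$
(see [1, 3]). When $A_i=\nabla g_i$ for a continuously Fréchet differentiable convex function $g_i$, we write $K_{i,r}$ for $T_{i,r}$. Thus $K_{i,r}x$ minimizes $rg_i+D_f(\cdot,x)$ over $C$.

In 2013, Shahzad, Zegeye and Alotaibi [1] studied the scheme
$$\begin{cases}x_0=u\in C,\\ w_n=T_{N,r_n}\circ\cdots\circ T_{1,r_n}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)\big),\end{cases}\tag{1.2}$$
where $f^*$ is the conjugate of $f$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$. They proved strong convergence when the $N$ variational inequalities have a common solution.

If $E$ is a Hilbert space and $f=\frac12\|\cdot\|^2$, the product
$$T_{N,r}\circ\cdots\circ T_{1,r}\tag{1.3}$$
is nonexpansive. For bounded $C$, constant $r_n$ and $\alpha_n=1/(n+2)$, Wittmann's theorem [4] then gives convergence even without a common solution.

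For general $f$, single resolvents are well understood; see Bauschke, Borwein and Combettes [5] and Bauschke, Wang and Yao [6]. Martín-Márquez, Reich and Sabach [7] showed that Bregman strong nonexpansiveness passes to products under a common fixed point assumption. Without common solutions, Bauschke, Combettes and Noll [8] obtained convergence in finite dimensions by alternating a left and a right Bregman proximity operator, which is a different product from (1.3). The inconsistent case is surveyed in [9].

**Remark 1.1** These results do not say whether the product (1.3), for a fixed $N$, obeys any restriction that could replace nonexpansiveness.

Let $N(f)$ be the least $N$ with the following property: for every compact $Q\subset E$, every continuous $\Phi:Q\to E$ is a uniform limit on $Q$ of products (1.3), where $C$, $r$ and the $A_i$ may vary. Put $N(f)=\infty$ if there is no such $N$.

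Our aim is to determine this number. We give a necessary and sufficient condition for $N(f)<\infty$ and show that it implies $N(f)\le3$ (Theorem 3.1). The condition holds for every $f$ satisfying (H) if $E$ is not isomorphic to a Hilbert space (Theorem 3.2). Each of the values $2$, $3$, $\infty$ occurs, and no other does (Theorem 3.3 and Corollary 3.4). Section 4 applies these results to convex minimization.

## 2 Preliminaries

Under (H), $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$, and both maps are bounded and uniformly continuous on bounded sets (see [10, Section 3.6]). Subtracting an affine function from $f$ changes neither $D_f$ nor the resolvents. We therefore assume $f(0)=0$ and $\nabla f(0)=0$, so that $f=D_f(\cdot,0)\ge0$.

By total convexity and the convexity of $D_f(\cdot,y)$, for each $y\in E$ and $t>0$ there is $c>0$ such that
$$D_f(z,y)\ge c\|z-y\|\quad\text{whenever }\|z-y\|\ge t.\tag{2.1}$$
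Adding two instances of (1.1) shows that every resolvent $T$ satisfies
$$\langle\nabla f(Tx)-\nabla f(Tx'),Tx-Tx'\rangle\le\langle\nabla f(x)-\nabla f(x'),Tx-Tx'\rangle.\tag{2.2}$$
The left side is at least $D_f(Tx',Tx)$, so $T$ is continuous by (2.1).

As in [1], put $V_f(y,\eta)=f(y)-\langle\eta,y\rangle+f^*(\eta)$. This function is nonnegative and convex in each variable, and $V_f(y,\nabla f(y'))=D_f(y,y')$. Direct expansion gives
$$\langle\eta-\eta',y-y'\rangle=V_f(y',\eta)+V_f(y,\eta')-V_f(y,\eta)-V_f(y',\eta').\tag{2.3}$$

We write $|\cdot|$ for the Euclidean norm. Let $X\subset E$ and $Y\subset E^*$ be $k$-dimensional subspaces. Auerbach bases and the Hahn–Banach theorem give linear maps $G:\mathbb R^k\to X$, $B:\mathbb R^k\to Y$ and $W:\mathbb R^k\to E$ with
$$|v|/k\le\|Gv\|\le|v|,\qquad\|B\|\le1,\qquad\|W\|\le k,\qquad W^*B=I.\tag{2.4}$$

A finite-dimensional normed space is *$\kappa$-Euclidean* if its Banach–Mazur distance to a Euclidean space is at most $\kappa$. We use two classical results.

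**Lemma 2.1** (Lebesgue; see [11]) *If no member of an open cover of $[0,1]^n$ meets two opposite faces, then some point belongs to at least $n+1$ members.*

**Lemma 2.2** [12] *If, for some $\kappa$, all finite-dimensional subspaces of a Banach space are $\kappa$-Euclidean, then the space is isomorphic to a Hilbert space.*

Our condition on $f$ is stated in terms of discs. A *disc* of radius $\rho>0$ parallel to a finite-dimensional subspace $X$ is a set $y_0+\{v\in X:\|v\|\le\rho\}$.

**Definition 2.3** Let $a,b>0$. An *$(a,b)$-box* for $f$ consists of a disc $\Delta\subset E$ of some radius $\rho$ and a disc $\Delta^*\subset E^*$ of radius $b$ such that
$$V_f(y,\eta)\le a\rho\quad\text{for all }y\in\Delta,\ \eta\in\Delta^*.$$
If both discs have dimension $k$, we call it a *$(k,a,b)$-box*.

A box persists if $a$ is increased or $b$ is decreased. Since $V_f$ vanishes exactly on the graph of $\nabla f$, a box with small $a/b$ is a product of two discs that nearly lies in this graph.

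We say that points $z_0,\dots,z_k$ of a normed space form a *$(k,\rho)$-simplex* if
$$\Big\|\sum_{j=1}^ks_j(z_j-z_0)\Big\|\ge\rho\max_j|s_j|\quad\text{for all }s\in\mathbb R^k.$$

**Lemma 2.4**

(i) *Let $\Sigma\subset E$ satisfy $\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le\theta$ for all $y,y'\in\Sigma$. If $\Sigma$ contains a $(k,\rho)$-simplex and $\nabla f(\Sigma)$ contains a $(k,\beta)$-simplex, then $f$ has a $(k,2k\theta/\rho,\beta/(2k))$-box.*

(ii) *In a normed space, any $53^k$ points with mutual distances in $[\rho,12\rho]$ include a $(k,49^{-k}\rho)$-simplex.*

*Proof* (i) The convex hull of a $(k,\rho)$-simplex contains a $k$-dimensional disc of radius $\rho/(2k)$, centered at $z_0+\frac1{2k}\sum(z_j-z_0)$. We have $V_f\le\theta$ on $\Sigma\times\nabla f(\Sigma)$. By separate convexity, the same bound holds on the product of the convex hulls.

(ii) Suppose that all the points lie within $\rho/4$ of an affine subspace of dimension $j<k$. Their nearest points in it are $\rho/2$-separated and form a set of diameter at most $13\rho$. By comparison of volumes there are at most $53^j$ of them, a contradiction.

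We can therefore select $z_0,\dots,z_k$, each at distance greater than $\rho/4$ from the affine hull of its predecessors. For $x=\sum s_j(z_j-z_0)$ this gives
$$\frac\rho4|s_j|\le\|x\|+12\rho\sum_{i>j}|s_i|.$$
Downward induction yields $\rho|s_j|\le4\cdot49^{k-j}\|x\|$. □

The next lemma produces boxes of a prescribed size from large ones. Its proof uses Spingarn's partial inverse [13] and Minty's parametrization of a monotone graph [14].

**Lemma 2.5** *Fix $k$. Suppose that $f$ has $(k,a_j,b_j)$-boxes with $b_j\to\infty$ and $a_j/b_j\to0$. Then $f$ has a $(k,a,b)$-box for all $a,b>0$.*

*Proof* Put $n=228^{2k}+1$. We show that a $(k,a,b)$-box with $a/b\le1/(2k^3n)$ yields a
$$\big(k,\ 16k^2nsa,\ sb/(2k^2)\big)\text{-box}\quad\text{for every }0<s\le1/4.\tag{2.5}$$
The lemma follows by applying this to the $j$th box, for large $j$, with $s$ chosen to give the required radius.

Let the discs have centers $y_0,\eta_0$ and radii $\rho,b$, and take $G,B,W$ as in (2.4) for the subspaces parallel to them. For $v,w\in\mathbb R^k$ put
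$$y(v,w)=y_0+\rho Gv+\frac{a\rho}{b}Ww,\qquad F(v,w)=\frac{V_f(y(v,w),\eta_0)}{a\rho}.$$
The function $F$ is nonnegative, convex and $C^1$, and it is strictly convex in $w$. For $|v|\le1$ we have
$$F(v,0)\le1,\qquad F(v,w)\ge|w|-1.$$
The second inequality follows from (2.3) with $y=y(v,w)$, $y'=y(v,0)$, $\eta=\eta_0+bBw/|w|$ and $\eta'=\eta_0$.

For $z=(v,q)\in\mathbb R^{2k}$ with $|z|\le1/2$, let $w$ be the minimizer of $F(v,\cdot)-\langle q,\cdot\rangle$, and set
$$p=\nabla_vF(v,w),\qquad\Gamma z=(p,w),\qquad y_z=y(v,w).$$
Comparison with $w=0$ gives $|w|\le4$. The inequality $1\ge F(v',0)\ge\langle p,v'-v\rangle-\langle q,w\rangle$ for $|v'|\le1$ gives $|p|\le6$. Thus $\Gamma$ is continuous and $|\Gamma z|\le8$. Moreover,
$$W^*(\nabla f(y_z)-\eta_0)=bq,\qquad\langle\nabla f(y_z)-\nabla f(y_{z'}),y_z-y_{z'}\rangle=a\rho\langle\Gamma z-\Gamma z',z-z'\rangle.\tag{2.6}$$
In particular $\Gamma$ is monotone, so
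$$|(z+\Gamma z)-(z'+\Gamma z')|^2\ge|z-z'|^2+|\Gamma z-\Gamma z'|^2.\tag{2.7}$$

A maximal $3s$-separated subset of $\{|z|\le1/4\}$ has at least $(12s)^{-2k}$ points. Consider the closed balls of radius $s$ about them. Suppose that on each ball $\Gamma$ moves by at least $ns$ from its value at the center. By continuity, each ball then contains $n$ points with $s$-separated images under $\Gamma$. By (2.7), $I+\Gamma$ maps all these points to an $s$-separated subset of $\{|z|\le9\}$. Hence $n(12s)^{-2k}\le(19/s)^{2k}$, contrary to the choice of $n$.

So there is a center $z_0$ such that $|\Gamma z-\Gamma z_0|\le ns$ for $|z-z_0|\le s$. Let $\Sigma=\{y_z:|z-z_0|\le s\}$. By (2.6), its pairings are at most $\theta=4na\rho s^2$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. The parameters $z_0$ and $z_0+s(e_j,0)$ give a simplex in $\Sigma$ with constant
$$\rho s\Big(\frac1k-\frac{k^2na}b\Big)\ge\frac{\rho s}{2k}.$$
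By (2.6), the parameters $z_0$ and $z_0+s(0,e_j)$ give a $(k,bs/k)$-simplex in $\nabla f(\Sigma)$. Lemma 2.4(i) now gives (2.5). □

The *multiplicity* of a cover is the largest number of its members that have a common point.

**Lemma 2.6** *Suppose that $f$ has no $(k,a_0,b_0)$-box, and put $\nu=53^k$. For every $d>0$ there is $d'>0$ with the following property. If $T$ is any resolvent and $S\subset E$ satisfies $\operatorname{diam}\nabla f(S)\le d$, then $T(S)$ has a cover of multiplicity at most $\nu^2$ by relatively open sets $O$ with $\operatorname{diam}\nabla f(O)\le d'$.*

*Proof* Put $c=49^{-k}$. By Lemma 2.5 there is $\beta>0$ such that $f$ has no $(k,24kd/c,c\beta/(2k))$-box. We take $d'=2\beta$. Let $\Sigma=T(S)$. By (2.2),
$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le d\|y-y'\|\quad\text{for }y,y'\in\Sigma.\tag{2.8}$$

Call $\Sigma'\subset\Sigma$ *crowded* if $\nabla f(\Sigma')$ contains $\nu$ points with mutual distances in $[\beta,2\beta]$. If $\Sigma'$ is not crowded, take the open balls of radius $\beta$ about a maximal $\beta$-separated subset of $\nabla f(\Sigma')$. Their preimages cover $\Sigma'$ with multiplicity less than $\nu$. It therefore suffices to cover $\Sigma$, with multiplicity at most $\nu$, by relatively open sets that are not crowded.

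We may assume that $\Sigma$ is crowded. Write $\Sigma(y,t)=\{z\in\Sigma:\|z-y\|<t\}$ and
$$\omega(y)=\inf\{t>0:\Sigma(y,t)\text{ is crowded}\}.$$
The function $\omega$ is finite and $1$-Lipschitz. It is positive because $\nabla f$ is continuous. Choose a maximal set $\mathcal N\subset\Sigma$ whose distinct points satisfy $\|y-y'\|\ge\frac12\min\{\omega(y),\omega(y')\}$. The sets $\Sigma(y,\omega(y)/2)$, $y\in\mathcal N$, cover $\Sigma$ and are not crowded.

Suppose that a point $z$ belongs to $\nu$ of them. Their centers satisfy $\frac23\omega(z)<\omega(y)<2\omega(z)$. With $\rho=\omega(z)/3$, these centers are $\rho$-separated and lie in $\Sigma'=\Sigma(z,2\omega(z))$. The set $\Sigma'$ is crowded and has diameter at most $12\rho$. By Lemma 2.4(ii), $\Sigma'$ contains a $(k,c\rho)$-simplex and $\nabla f(\Sigma')$ contains a $(k,c\beta)$-simplex. By (2.8), Lemma 2.4(i) applies with $\theta=12d\rho$ and gives the excluded box. □

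Let $\mathcal G$ be the class of proper lower semicontinuous convex functions on $E$ whose domain lies in a finite-dimensional subspace. For $h\in\mathcal G$, let $\operatorname{prox}_hx$ be the minimizer of $h+D_f(\cdot,x)$. It is the point $y$ with $\nabla f(x)-\nabla f(y)\in\partial h(y)$.

The following lemma is the main construction. The first of its two maps uses a box to magnify finitely many coordinates of $\nabla f(x)$. The second evaluates an arbitrary continuous function of these coordinates, by the familiar device of lifting to a paraboloid.

**Lemma 2.7** *Let $\psi$ be a continuous map of $\mathbb R^k$ into a finite-dimensional subspace $L$ of $E$, and let $R\ge1$ and $\varepsilon>0$. There are $a,b>0$ with the following property. Let $(\Delta,\Delta^*)$ be an $(a,b)$-box with $\dim\Delta^*\ge k+\dim L$, and let $G$ be a linear map of $\mathbb R^k$ into the subspace parallel to $\Delta$, with $\|G\|\le R$. Then there are $h,h'\in\mathcal G$ such that*
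$$\|\operatorname{prox}_{h'}\operatorname{prox}_hx-\psi(G^*\nabla f(x))\|\le\varepsilon\quad\text{whenever }\|\nabla f(x)\|\le R.$$

*Proof* Let $0<\lambda\le1/(R(k+2))$, to be fixed at the end, and put
$$a=\lambda,\qquad b=2R(R+k)/\lambda.$$
Let $y_0,\eta_0$ be the centers of the discs, and let $\rho$ be the radius of $\Delta$. The subspace parallel to $\Delta^*$ contains a $k$-dimensional subspace that annihilates $L$. Take $B$ and $W$ for the latter subspace as in (2.4).

The set $Z=\{\eta:V_f(y_0,\eta)\le a\rho\}$ contains $\Delta^*$. By (2.3), $\langle\eta-\eta_0,y-y_0\rangle\le2a\rho$ for $\eta\in Z$ and $y\in\Delta$. Hence
$$|G^*(\eta-\eta_0)|\le2\lambda R\quad\text{for }\eta\in Z.\tag{2.9}$$
In particular, $\|G^*B\|\le2\lambda R/b\le\lambda/2$.

*The first map.* Put $S=G+\lambda W$ and
$$D=\{\zeta\in E^*:S^*\zeta=0,\ \|\zeta|_L\|\le R\},\qquad h(y)=\sup_{\zeta\in D}\langle\zeta,y-y_0\rangle-\langle\eta_0,y\rangle.$$
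The domain of $h$ lies in $y_0+S(\mathbb R^k)+L$, so $h\in\mathcal G$. Let $\xi=\nabla f(x)$ with $\|\xi\|\le R$, and put $y=\operatorname{prox}_hx$ and $\eta=\nabla f(y)$. Then $\xi-\eta+\eta_0$ belongs to $D$ and maximizes $\langle\cdot,y-y_0\rangle$ over $D$.

Since $S^*B=G^*B+\lambda I$, the equation $S^*Bs=S^*\xi$ has a solution with $|s|\le2(R+k)R/\lambda=b$. The point $\eta'=\eta_0+Bs$ lies in $\Delta^*$, and $\xi-\eta'+\eta_0\in D$. Therefore $\langle\eta'-\eta,y-y_0\rangle\ge0$. As $V_f(y,\eta)=0$, identity (2.3) gives $V_f(y_0,\eta)\le V_f(y_0,\eta')$. Thus $\eta\in Z$.

Put $t=\lambda W^*(\eta-\eta_0)$. From $\xi-\eta+\eta_0\in D$ and (2.9) we obtain
$$|t-G^*\xi|=|\lambda W^*\xi-G^*(\eta-\eta_0)|\le\lambda R(k+2),\qquad\|(\eta-\eta_0)|_L\|\le2R.\tag{2.10}$$
In particular, $t$ lies in $\Omega=\{s\in\mathbb R^k:|s|\le R^2+1\}$.

*The second map.* For $s\in\Omega$ put $z(s)=\psi(s)+\sqrt\lambda\,Ws$, and define
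$$h'(z)=\langle\eta_0,z\rangle+\min\Big\{\int\frac{|s|^2}{2\sqrt\lambda}\,d\mu(s):\int z(s)\,d\mu(s)=z\Big\}.$$
Here $\mu$ ranges over the probability measures on $\Omega$, and $\min\emptyset=\infty$. These measures form a weak* compact convex set, so $h'\in\mathcal G$.

Let $\bar z=\operatorname{prox}_{h'}y$, and let $\mu$ attain the minimum for $\bar z$. Compare the values of $f+h'-\eta$ at $\bar z$ and at $z(t)$, using the Dirac measure at $t$ for the latter. Completing the square gives
$$f(\bar z)+\int\frac{|s-t|^2}{2\sqrt\lambda}\,d\mu(s)\le f(z(t))+\int\langle\eta-\eta_0,\psi(s)-\psi(t)\rangle\,d\mu(s).$$
By (2.10), the right side is bounded by a constant $M$ that depends only on $f,\psi,k$ and $R$. Consequently,
$$\int|s-t|^2\,d\mu(s)\le2M\sqrt\lambda,\qquad\Big\|\bar z-\int\psi\,d\mu\Big\|\le\sqrt\lambda\,k(R^2+1).$$
These bounds, (2.10) and the uniform continuity of $\psi$ on $\Omega$ give $\|\bar z-\psi(G^*\xi)\|\le\varepsilon$ for small $\lambda$. The choice of $\lambda$ does not depend on the box, on $G$ or on $x$. □

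**Lemma 2.8** *Let $h_1,\dots,h_N\in\mathcal G$, let $O\subset E$ be bounded, and let $r,\varepsilon>0$. There are continuously Fréchet differentiable convex functions $g_1,\dots,g_N$ on $E$ and a bounded set $C_0$ such that, for every closed convex $C\supset C_0$,*
$$\|K_{N,r}\cdots K_{1,r}x-\operatorname{prox}_{h_N}\cdots\operatorname{prox}_{h_1}x\|\le\varepsilon\quad\text{for all }x\in O.$$

*Proof* Let $L$ be a finite-dimensional subspace containing the domains of the $h_i$. Fix a Euclidean norm on $L$ and a bounded linear projection $\pi$ onto $L$. For $h\in\{h_1,\dots,h_N\}$ and $j\in\mathbb N$, put
$$h^j(x)=\min_{z\in L}\{h(z)+j|z-\pi x|^2\}+jf(x-\pi x).$$
These functions are convex and $C^1$, and they increase pointwise to $h$. Let $C_j$ be any closed convex set containing $\{z\in L:|z|\le j\}$.

Suppose that $\xi_j=\nabla f(x_j)$ converges weakly to $\xi=\nabla f(x)$. Let $y=\operatorname{prox}_hx$, and let $y_j$ be either $\operatorname{prox}_hx_j$ or the minimizer of $h^j+D_f(\cdot,x_j)$ over $C_j$. In both cases, for large $j$,
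$$h^j(y_j)+f(y_j)-\langle\xi_j,y_j\rangle\le h(y)+f(y)-\langle\xi_j,y\rangle.$$
We have $h^j(z)\ge h^1(z)+(j-1)f(z-\pi z)$, and $h^1$ has a continuous affine minorant. Strong coercivity shows that $\{y_j\}$ is bounded and $f(y_j-\pi y_j)\to0$. By (2.1), $\{y_j\}$ is relatively compact. Each cluster point $z$ satisfies
$$h^i(z)+f(z)-\langle\xi,z\rangle\le h(y)+f(y)-\langle\xi,y\rangle\quad\text{for all }i,$$
so $z=y$. Hence $y_j\to y$.

Now take $g_i=h_i^j/r$ and $C=C_j$. By induction on the number of factors, both products in the statement, evaluated at $x_j$, converge to the same point. The argument applies equally along subsequences. Since $\nabla f(O)$ is relatively weakly sequentially compact and $\nabla f$ is onto, the assertion holds for all large $j$. □

## 3 Main result

We prove the approximation in a form that also allows iteration. Say that $f$ has *property $(P_N)$* if the following holds.

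> Let $Q^*\subset E^*$ be compact, let $U:\mathbb R^k\to E$ be linear, let $\psi$ be a continuous map of $\mathbb R^k$ into a finite-dimensional subspace of $E$, and let $\delta>0$. Then there is $\gamma>0$ such that for every $\varepsilon>0$ one can find $h_1,\dots,h_N\in\mathcal G$ as follows. Whenever $\operatorname{dist}(\nabla f(x),Q^*)\le\gamma$, there is $t\in\mathbb R^k$ with
> $$|t-U^*\nabla f(x)|\le\delta,\qquad\|\operatorname{prox}_{h_N}\cdots\operatorname{prox}_{h_1}x-\psi(t)\|\le\varepsilon.$$

Property $(P_N)$ implies the following statement.

> $(D_N)$ For every $r>0$ and every compact $Q\subset E$, each continuous $\Phi:Q\to E$ is a uniform limit on $Q$ of products $K_{N,r}\circ\cdots\circ K_{1,r}$ with $C=E$.

Indeed, the continuous functions $x\mapsto\langle\nabla f(x),e\rangle$, $e\in E$, separate the points of $Q$. A partition of unity and the Stone–Weierstrass theorem therefore approximate $\Phi$ by maps $\psi(U^*\nabla f(\cdot))$ with $\psi$ an $E$-valued polynomial. Apply $(P_N)$ with $Q^*=\nabla f(Q)$ and small $\delta,\varepsilon$, and then apply Lemma 2.8.

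**Theorem 3.1** *Let $E$ be an infinite-dimensional reflexive Banach space, and let $f$ satisfy* (H). *The following are equivalent:*

(i) $N(f)<\infty$;

(ii) *$f$ has a $(k,a,b)$-box for all $k\in\mathbb N$ and all $a,b>0$;*

(iii) *$f$ has property $(P_3)$;*

(iv) *$(D_3)$ holds.*

*In particular, $N(f)<\infty$ implies $N(f)\le3$.*

*Proof* We have seen that (iii) implies (iv), and (iv) clearly implies (i).

(i) ⇒ (ii). Suppose that $f$ has no $(k,a_0,b_0)$-box. Fix any $N$, and put $\nu=53^k$ and $n=\nu^{2N}$. Let $Q\subset E$ be the image of $[0,1]^n$ under an injective linear map. Put $d_0=\operatorname{diam}\nabla f(Q)$, and define $d_{i+1}=d_i'$ by Lemma 2.6.

Let $T_1,\dots,T_N$ be arbitrary resolvents. We claim that, for $0\le i\le N$, the cube $Q$ has an open cover of multiplicity at most $\nu^{2i}$ whose members $O$ satisfy
$$\operatorname{diam}\nabla f(T_i\cdots T_1O)\le d_i.$$
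For $i=0$ take $\{Q\}$. To pass from $i$ to $i+1$, apply Lemma 2.6 to $T_{i+1}$ and each set $T_i\cdots T_1O$. Then pull the resulting cover back to $O$ by the continuous map $T_{i+1}\cdots T_1$.

By Lemma 2.1, some member of the last cover meets two opposite faces. Hence there are $x,x'$ on opposite faces of $Q$ with
$$\|\nabla f(T_N\cdots T_1x)-\nabla f(T_N\cdots T_1x')\|\le d_N.\tag{3.1}$$
The number $d_N$ does not depend on the resolvents. By compactness, there is $M>0$ such that $M\|\nabla f(x)-\nabla f(x')\|\ge d_N+1$ for all pairs on opposite faces. Since $\nabla f$ is uniformly continuous on bounded sets, (3.1) shows that $\Phi(x)=\nabla f^*(M\nabla f(x))$ is not a uniform limit on $Q$ of products of $N$ resolvents. Thus $N(f)=\infty$.

(ii) ⇒ (iii). Let $Q^*,U,\psi,\delta$ be given, and let $L$ be a finite-dimensional subspace containing the range of $\psi$. The first factor will copy $U^*\nabla f(x)$, at a reduced scale, into the directions of a box.

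Let $0<\tau<1$ satisfy $\tau\|U\|\le1/(2k)$, and put $\gamma=\tau^2$. Choose a finite $\tau^2$-net $\xi_1,\dots,\xi_l$ of $Q^*$. Consider any linear map $G:\mathbb R^k\to E$ such that
$$|v|/k\le\|Gv\|\le|v|,\qquad G^*\xi_1=\dots=G^*\xi_l=0.\tag{3.2}$$
Put $S=G+\tau U$, so that $\|Sv\|\ge|v|/(2k)$. Let $h_1$ be $0$ on $S(\mathbb R^k)$ and $\infty$ elsewhere.

Let $\xi=\nabla f(x)$ lie within $\gamma$ of $Q^*$, and write $y=\operatorname{prox}_{h_1}x=Sv$. Then $|G^*\xi|\le2\tau^2$ and $S^*\nabla f(y)=S^*\xi$. It follows that
$$f(y)\le\langle\nabla f(y),y\rangle=\langle S^*\xi,v\rangle\le M\tau\|y\|,$$
where $M$ depends only on $k$, $U$ and $Q^*$. By (2.1), $y\to0$ and hence $\nabla f(y)\to0$ as $\tau\to0$, uniformly in $x$, in the net and in $G$. The vector $t=\tau^{-1}G^*\nabla f(y)$ satisfies
$$t-U^*\xi=\tau^{-1}G^*\xi-U^*\nabla f(y).$$
We may therefore fix $\tau$, and with it $\gamma$ and the net, so that $|t-U^*\xi|\le\delta$ and $\|\nabla f(y)\|\le1$ for all such $x$ and $G$.

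Given $\varepsilon>0$, take $a,b$ from Lemma 2.7 with $R=1/\tau$. By (ii), there is an $(a,b)$-box whose discs have dimension $k+l+\dim L$. The subspace parallel to its first disc contains a $k$-dimensional subspace annihilated by $\xi_1,\dots,\xi_l$. By (2.4), we can choose $G$ with values in that subspace so that (3.2) holds. Lemma 2.7, applied to $\tau^{-1}G$, gives $h_2,h_3\in\mathcal G$ with
$$\|\operatorname{prox}_{h_3}\operatorname{prox}_{h_2}y-\psi(t)\|\le\varepsilon.$$
This is $(P_3)$. □

We next show that boxes exist for every $f$ when $E$ is not isomorphic to a Hilbert space. Since $f$ need not be twice differentiable or homogeneous, we rescale its gradient and differentiate the Minty parametrization of the limit, as in Rockafellar's treatment of generalized second derivatives [15]. The use of second derivatives to produce Euclidean norms is classical; compare Meshkov [16].

**Theorem 3.2** *Let $E$ be a reflexive Banach space that is not isomorphic to a Hilbert space. Then every $f$ satisfying* (H) *has the equivalent properties of Theorem* 3.1. *In particular, $N(f)\le3$.*

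*Proof* Fix $k$ and $\kappa>1$. A subspace of codimension $j$ in a finite-dimensional normed space is the range of a projection of norm at most $j+1$. If it is $\kappa$-Euclidean, the whole space is thus $\kappa'$-Euclidean, with $\kappa'$ depending only on $j$ and $\kappa$. By Lemma 2.2, there is a subspace $L\subset E$ of even dimension $2m\ge6k$ in which no subspace of codimension less than $4k$ is $\kappa$-Euclidean.

Identify $L$ and $L^*$ with $\mathbb R^{2m}$ by an auxiliary inner product. Write $\|\cdot\|_*$ for the norm of $L^*$, and put $F=f|_L$.

*Step 1. A limit at large scale.* For $\rho,R>0$, let $P_{\rho,R}\xi$ be the solution $x$ of
$$x+R^{-1}\nabla F(\rho x)=\xi.\tag{3.3}$$
This is a Euclidean proximal map that fixes $0$, and it depends continuously on $\rho$. For fixed $R$ it tends pointwise to $I$ as $\rho\to0$. By strong coercivity it tends to $0$ as $\rho\to\infty$.

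Fix a smooth compactly supported $\chi\ge0$ with integral $1$. The quantity
$$\int\chi\operatorname{tr}DP_{\rho,R}=-\int\langle\nabla\chi,P_{\rho,R}\rangle$$
is continuous in $\rho$ and has the limits $2m$ and $0$. Choose $\rho_R$ so that it equals $m$, and put $P_R=P_{\rho_R,R}$.

Along some sequence $R\to\infty$, the nonexpansive maps $P_R$ converge locally uniformly to a map $P$. By Moreau's theorem [17], proximal maps are exactly the nonexpansive gradients of convex functions. Hence $P=(I+\partial\varphi)^{-1}$ for a proper lower semicontinuous convex function $\varphi$. Wherever $DP$ exists, it is symmetric and $0\le DP\le I$. Also $P0=0$ and $\int\chi\operatorname{tr}DP=m$.

*Step 2. There is a point $\xi_0$ at which $\Pi=DP(\xi_0)$ exists and both $\Pi$ and $I-\Pi$ have rank at least $m$.*

The trace of $DP$ is at least $m$ at some point and at most $m$ at some point. Since $P$ takes values in $\operatorname{dom}\varphi$ and $I-P$ takes values in $\operatorname{dom}\varphi^*$, both domains have dimension at least $m$. Let $Z$ be an $m$-dimensional subspace in general position, with orthogonal projection $\pi$. With $\operatorname{ri}$ denoting relative interior, the sets
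$$O_1=(I-\pi)(\operatorname{ri}\operatorname{dom}\varphi),\qquad O_2=\pi(\operatorname{ri}\operatorname{dom}\varphi^*)$$
are then nonempty and open in $Z^\perp$ and $Z$, respectively.

Let $v\in O_1$ and $q\in O_2$. Apply Fenchel's inequality at finitely many points of $\operatorname{dom}\varphi^*$ whose projections surround $q$. This shows that $\varphi-\langle q,\cdot\rangle$ is coercive on $v+Z$, so it has a minimizer $x$ there. Since $v+Z$ meets $\operatorname{ri}\operatorname{dom}\varphi$, the subdifferential sum rule gives $\eta\in\partial\varphi(x)$ with $\pi\eta=q$. Thus the Lipschitz map
$$\Lambda=(I-\pi)P+\pi(I-P)$$
sends $x+\eta$ to $v+q$, and its range contains the open set $O_1+O_2$. By the area formula, $D\Lambda$ is invertible at some point $\xi_0$ at which $P$ is differentiable. Then $(I-\pi)\Pi$ and $\pi(I-\Pi)$ both have rank $m$, which proves the claim.

*Step 3. Simplices for the linear map.* Consider the positive semidefinite form $H(\xi)=\langle\Pi\xi,(I-\Pi)\xi\rangle$. We find a finite set $\Xi\subset\{H\le1\}$ such that $\Pi\Xi$ contains a $(k,\beta_1)$-simplex of $L$, the set $(I-\Pi)\Xi$ contains a $(k,\beta_2)$-simplex of $L^*$, and
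$$\beta_1\beta_2\ge4^{-k}\kappa.\tag{3.4}$$

Suppose first that $\dim\ker(I-\Pi)\ge k$. By Step 2, we can take $0$ and $k$ vectors in $\{H\le1\}$ with independent images under $I-\Pi$. Add $k$ independent vectors from $\ker(I-\Pi)$, on which $H$ vanishes. Multiplying the latter by a large constant gives (3.4). The case $\dim\ker\Pi\ge k$ is symmetric.

In the remaining case, the orthogonal complement $Y$ of the two kernels has codimension less than $2k$. On $Y$ the form $H$ is positive definite, and
$$n_1(\xi)=\|\Pi\xi\|,\qquad n_2(\xi)=\|(I-\Pi)\xi\|_*$$
are norms with $H\le n_1n_2$. Let $c_i$ be the least constant such that $n_i\le c_i\sqrt H$ on some subspace $Y_i\subset Y$ of codimension $k-1$. On $Y_1\cap Y_2$ we have
$$\sqrt H/c_2\le n_1\le c_1\sqrt H.$$
So $\Pi(Y_1\cap Y_2)$ is $c_1c_2$-Euclidean and has codimension less than $4k$ in $L$. Hence $c_1c_2>\kappa$.

Fix $i\in\{1,2\}$. By minimality, each subspace of $Y$ of codimension less than $k$ contains a vector with $n_i=c_i$ and $H\le1$. Choose such vectors $\zeta_1,\dots,\zeta_k$ successively, each in the kernels of $n_i$-norming functionals of its predecessors. For $\zeta=\sum s_j\zeta_j$, these functionals give
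$$c_i|s_j|\le n_i(\zeta)+c_i\sum_{l<j}|s_l|,$$
and so $n_i(\zeta)\ge2^{-k}c_i\max_j|s_j|$. The two families, together with $0$, form a set $\Xi$ satisfying (3.4).

*Step 4. Return to $f$.* Fix a small $t>0$, and then let $R$ be large in the sequence of Step 1. The vectors $(P_R(\xi_0+t\xi)-P_R\xi_0)/t$, $\xi\in\Xi$, are then as close as we wish to $\Pi\xi$. Put
$$y_\xi=\rho_RP_R(\xi_0+t\xi),\qquad\Sigma=\{y_\xi:\xi\in\Xi\}.$$
By (3.3), $\nabla f(y_\xi)|_L=R(I-P_R)(\xi_0+t\xi)$. Also $H(\xi-\xi')\le4$ for $\xi,\xi'\in\Xi$, and restriction to $L$ does not increase the norm of a functional. Hence Lemma 2.4(i) applies to $\Sigma$ with
$$\theta=5t^2\rho_RR,\qquad\rho=t\rho_R\beta_1/2,\qquad\beta=tR\beta_2/2.$$
We obtain a $(k,a,b)$-box with
$$b=\frac{tR\beta_2}{4k},\qquad\frac ab=\frac{80k^2}{\beta_1\beta_2}\le\frac{80k^24^k}\kappa.$$
Here $\kappa$ is arbitrary, and for each $\kappa$ the number $R$ is arbitrarily large. Lemma 2.5 gives condition (ii) of Theorem 3.1. □

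In $L^p$ the first factor can be omitted. The next theorem covers the functions $\|x\|^2$, up to a constant factor, and $\|x\|^\sigma/\sigma$ considered in [1, Remarks 1.1 and 4.2].

**Theorem 3.3** *Let $E=L^p(\mu)$ be infinite-dimensional, where $1<p<\infty$ and $p\ne2$. Let $f(x)=\|x\|^\sigma/\sigma$ with $1<\sigma<\infty$. Then $(P_2)$ and $(D_2)$ hold.*

*Proof* Let $Q^*,U,\psi,\delta$ be given, and let $L$ be a finite-dimensional subspace containing the range of $\psi$. Put $\gamma=1$ and $R=1+\|U\|+\max_{\xi\in Q^*}\|\xi\|$.

There is an infinite sequence of disjoint sets of finite positive measure. Simple functions that vanish on all but finitely many of them are dense in $E$. So we can choose $G$ with $\|G-U\|\le\min\{1,\delta/R\}$ whose range consists of such functions. By Lemma 2.7, it suffices to find, for all $a,b>0$, an $(a,b)$-box with $\dim\Delta^*=k+\dim L$ and with $\Delta$ parallel to a subspace containing the range of $G$.

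Choose finitely many disjoint sets whose indicators span a subspace $X$ containing this range, and $k+\dim L$ further sets disjoint from them and from each other. Let $Y\subset E^*=L^q(\mu)$ be spanned by the indicators of the further sets. The normalized indicators of all these sets span copies of $\ell_p^n$ in $E$ and of $\ell_q^n$ in $E^*$, with the usual pairing. On these copies $f$ and $f^*$ are conjugate to each other.

Let $y\in\ell_p^n$ have positive coordinates. The Hessian $H$ of $f|_{\ell_p^n}$ at $y$ is given by
$$\langle Hv,v\rangle=\|y\|^{\sigma-p}\Big[(p-1)\sum y_i^{p-2}v_i^2+(\sigma-p)\|y\|^{-p}\Big(\sum y_i^{p-1}v_i\Big)^2\Big].$$
By the Cauchy–Schwarz inequality, the bracket lies between $\min\{p,\sigma\}-1$ and $\max\{p,\sigma\}-1$ times $\sum y_i^{p-2}v_i^2$.

Take $y_i=1$ on the coordinates of $X$ and $y_i=\lambda^{1/(p-2)}$ on the others. Then
$$\langle Hv,v\rangle\le c_1\|v\|^2\quad(v\in X),\qquad\langle\eta,H^{-1}\eta\rangle\le c_2\|\eta\|^2\quad(\eta\in Y),$$
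with $c_1c_2=O(1/\lambda)$ as $\lambda\to\infty$. Since $Y$ annihilates $X$, Taylor's formula gives, for fixed $\lambda$ and small $t>0$,
$$V_f(y+v,\nabla f(y)+\eta)\le2t^2$$
for all $v\in X$ and $\eta\in Y$ with $\|v\|\le t/\sqrt{c_1}$ and $\|\eta\|\le t/\sqrt{c_2}$.

This is an $(a',b')$-box with $a'/b'=2\sqrt{c_1c_2}$, which is at most $a/b$ for large $\lambda$. The identity $V_f(cx,c^{\sigma-1}\eta)=c^\sigma V_f(x,\eta)$ allows us to rescale the box so that $b'=b$, without changing $a'/b'$. □

**Corollary 3.4** *Under* (H), *$N(f)\in\{2,3,\infty\}$. Moreover:*

(a) *$N(f)=2$ in the setting of Theorem* 3.3;

(b) *$N(f)=3$ for $f=\frac12\|\cdot\|^2$ on $\mathbb R\oplus_2\ell^p$, $2<p<\infty$;*

(c) *$N(f)=\infty$ for $f=\frac12\|\cdot\|^2$ on a Hilbert space.*

*Proof* Inequality (2.2) passes to pointwise limits and fails for $-I$. Hence $N(f)\ge2$, and Theorems 3.1 and 3.3 give the first assertion and (a). In (c) all products are nonexpansive.

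In (b) the space is uniformly convex and uniformly smooth, and it is not isomorphic to a Hilbert space. So $N(f)\le3$ by Theorem 3.2. Let $T_1,T_2$ be resolvents, put $e=(1,0)$, and write
$$T_1e-T_10=(d,v),\qquad\nabla f(T_1e)-\nabla f(T_10)=(d,\zeta).$$
For the conjugate exponent $q<2$, the function $\frac12\|\cdot\|_q^2$ is strongly convex with constant $q-1=1/(p-1)$ [18]. Thus $\langle\zeta,v\rangle\ge\|\zeta\|^2/(p-1)$, and (2.2) gives
$$d^2+\|\zeta\|^2/(p-1)\le d.$$
Hence $\|(d,\zeta)\|\le\sqrt p$. For $z=T_2T_1e$ and $z'=T_2T_10$, a second use of (2.2) gives
$$\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\le\sqrt p\,\|z-z'\|.$$
This fails near $(z,z')=(pe,0)$. So $pI$ cannot be approximated on $\{0,e\}$ by products of two resolvents. □

**Remark 3.5** A finite value can also occur on a Hilbert space. Let $f(x)=\sum\phi(x_i)$ on $\ell^2$, with $\phi(t)=t^2/2+t^4/4$, and put $y=\lambda(e_{k+1}+\dots+e_{2k})$. Let $\Delta$ be the disc of radius $\rho=\min\{1,a/2\}$ about $y$ in the first $k$ coordinates. Let $\Delta^*$ be the disc of radius $b$ about $\nabla f(y)$ in the next $k$ coordinates. Since $(\phi^*)''$ vanishes at infinity, $V_f\le2\rho^2\le a\rho$ on $\Delta\times\Delta^*$ for large $\lambda$. By Theorem 3.1, $N(f)\le3$.

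## 4 Application

We turn to the convex minimization scheme of [1, Section 4], with a constant parameter $r>0$:
$$\begin{cases}x_0=u\in C,\\ w_n=K_{N,r}\circ\cdots\circ K_{1,r}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)\big).\end{cases}\tag{4.1}$$
We do not assume that the functions $g_i$ have a common minimizer.

**Theorem 4.1** *Let $E$ and $f$ be as in Theorem* 3.2 *with $N=3$, or as in Theorem* 3.3 *with $N=2$. Let $\{\alpha_n\}\subset(0,1)$ tend to $0$, and let $r,\varepsilon>0$ and $\bar u\in E$. Let $p_j$, $j\in\mathbb Z/m\mathbb Z$, be distinct points of $E$, where $m\ge2$.*

*Then there are continuously Fréchet differentiable convex functions $g_1,\dots,g_N$, a closed ball $C$ and a neighborhood of $\bar u$ contained in $C$ with the following property. For every $u$ in this neighborhood there is $j$ such that the sequence* (4.1) *satisfies*
$$\|x_n-p_{n+j}\|<\varepsilon\quad\text{for all large }n.$$

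*Proof* In both cases $(P_N)$ holds. Choose a unit vector $e\in E$ for which the numbers $s_j=\langle\nabla f(p_j),e\rangle$ are distinct. Let $Q^*$ consist of $\nabla f(\bar u)$, the points $\nabla f(p_j)$ and the points
$$\zeta_{n,j}=\alpha_n\nabla f(\bar u)+(1-\alpha_n)\nabla f(p_j).$$
Both $Q^*$ and $\Theta=\{\langle\zeta,e\rangle:\zeta\in Q^*\}$ are countable and compact.

Cut $\mathbb R$ at $m-1$ points outside $\Theta$ into open intervals $I_j\ni s_j$. Let $3\delta$ be the distance from the cuts to $\Theta$. Choose a continuous piecewise affine map $\psi:\mathbb R\to\operatorname{span}\{p_j\}$ that equals $p_{j+1}$ at those points of $I_j$ whose distance from the cuts is at least $\delta$. Take $\gamma\le\delta$ from $(P_N)$ with $k=1$ and $Us=se$. Choose $0<\varepsilon'<\varepsilon$ so that, for every $j$,
$$\|w-p_j\|\le\varepsilon'\quad\Longrightarrow\quad\|\nabla f(w)-\nabla f(p_j)\|\le\gamma.$$

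The set $O=\{x:\operatorname{dist}(\nabla f(x),Q^*)\le\gamma\}$ is bounded. By $(P_N)$ and Lemma 2.8, there are $g_1,\dots,g_N$ and a closed ball $C\supset O$ such that
$$\|K_{N,r}\cdots K_{1,r}x-p_{j+1}\|\le\varepsilon'\tag{4.2}$$
whenever $\|\nabla f(x)-\zeta\|\le\gamma$ for some $\zeta\in Q^*$ with $\langle\zeta,e\rangle\in I_j$.

Let $\|\nabla f(u)-\nabla f(\bar u)\|\le\gamma$. By (4.2), $w_0$ lies within $\varepsilon'$ of some $p_{j_0}$. Suppose that $\|w_n-p_{j_n}\|\le\varepsilon'$. Then $\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(w_n)$ lies within $\gamma$ of $\zeta_{n,j_n}$. Its image under $\nabla f^*$ belongs to $O\subset C$, and so equals $x_{n+1}$. By (4.2), $w_{n+1}$ lies within $\varepsilon'$ of some $p_{j_{n+1}}$.

For large $n$ we have $\langle\zeta_{n,j},e\rangle\in I_j$ for every $j$, so we may take $j_{n+1}=j_n+1$. Finally, $x_{n+1}-w_n\to0$, because $\alpha_n\to0$ and $\nabla f^*$ is uniformly continuous on bounded sets. □

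**Corollary 4.2** *For an infinite-dimensional reflexive Banach space $E$, the following are equivalent:*

(a) *$E$ is isomorphic to a Hilbert space;*

(b) *some $f$ satisfying* (H) *has $N(f)=\infty$;*

(c) *for some $f$ satisfying* (H), *the scheme* (4.1) *with $N=3$, $r=1$ and $\alpha_n=1/(n+2)$ converges strongly for every nonempty bounded closed convex $C$, every $u\in C$ and all continuously Fréchet differentiable convex $g_1,g_2,g_3$.*

*Proof* Assume (a), and let $f$ be half the square of an equivalent Hilbert norm. Then (b) holds by Corollary 3.4. The product in (4.1) is a nonexpansive self-map of the bounded set $C$, so it has a fixed point. Wittmann's theorem [4] states that in this situation the iteration converges strongly if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. This gives (c).

If (a) fails, Theorem 3.2 excludes (b) and Theorem 4.1 excludes (c). □

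**Remark 4.3** In a space not isomorphic to a Hilbert space, the assumption of a common solution in [1, Theorems 3.1 and 4.1] thus cannot be dropped for any admissible $f$. This is so even if $C$ is bounded, $N=3$, and one asks only for convergence to some point.

**Remark 4.4** The closest approximation theorems known to us concern other classes of maps. Cheng, Li, Lin and Shen [19] treat compositions of flows from affine invariant families, and Berger and Turaev [20] treat compositions of Hamiltonian shears. In both works the number of factors is unrestricted. Andrade, Frongillo and Piliouras [21] approximate general flows by replicator dynamics, the entropic case of mirror dynamics, after a change of variables. In Theorems 3.1–3.3 the space and the function $f$ are given, no change of variables is made, and at most three factors are used. Corollary 3.4 shows that this bound cannot be lowered in general. Condition (ii) of Theorem 3.1 may be viewed as a strong failure of the roundness of sections of convex functions studied by Kovalev and Maldonado [22].

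## References

1. Shahzad, N, Zegeye, H, Alotaibi, A: Convergence results for a common solution of a finite family of variational inequality problems for monotone mappings with Bregman distance function. Fixed Point Theory Appl. **2013**, 343 (2013)
2. Bregman, LM: The relaxation method for finding the common point of convex sets and its application to the solution of problems in convex programming. USSR Comput. Math. Math. Phys. **7**, 200-217 (1967)
3. Reich, S, Sabach, S: Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal. **73**, 122-135 (2010)
4. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
5. Bauschke, HH, Borwein, JM, Combettes, PL: Bregman monotone optimization algorithms. SIAM J. Control Optim. **42**, 596-636 (2003)
6. Bauschke, HH, Wang, X, Yao, L: General resolvents for monotone operators: characterization and extension. arXiv:0810.3905
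7. Martín-Márquez, V, Reich, S, Sabach, S: Bregman strongly nonexpansive operators in reflexive Banach spaces. J. Math. Anal. Appl. **400**, 597-614 (2013)
8. Bauschke, HH, Combettes, PL, Noll, D: Joint minimization with alternating Bregman proximity operators. Pac. J. Optim. **2**, 401-424 (2006)
9. Censor, Y, Zaknoon, M: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529
10. Zălinescu, C: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
11. Hurewicz, W, Wallman, H: Dimension Theory. Princeton University Press, Princeton (1941)
12. Joichi, JT: Normed linear spaces equivalent to inner product spaces. Proc. Am. Math. Soc. **17**, 423-426 (1966)
13. Spingarn, JE: Partial inverse of a monotone operator. Appl. Math. Optim. **10**, 247-265 (1983)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
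15. Rockafellar, RT: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **2**, 167-184 (1985)
16. Meshkov, VZ: Smoothness properties in Banach spaces. Stud. Math. **63**, 111-123 (1978)
17. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273-299 (1965)
18. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463-482 (1994)
19. Cheng, J, Li, Q, Lin, T, Shen, Z: Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015
20. Berger, P, Turaev, D: Generators of groups of Hamiltonian maps. arXiv:2210.14710
21. Andrade, GP, Frongillo, R, Piliouras, G: Learning in matrix games can be arbitrarily complex. arXiv:2103.03405
22. Kovalev, LV, Maldonado, D: Mappings with convex potentials and the quasiconformal Jacobian problem. Ill. J. Math. **49**, 1039-1060 (2005)
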